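\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt},u}(q^*)}

\title{Second-order optimal importance sampling\\ for Sobol' indices estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the estimation of the conditional second moment behind Sobol' indices from $n$ runs of a stochastic model, when the sampling distribution must be learned from these same runs.
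We construct an unbiased estimator with variance at most $(V^*+C\varepsilon_n)/n$, where $V^*$ never exceeds the optimal oracle variance of Boucharif, Morio and Rochet.
For $s$-H\"older models with $k$ inputs, $d$ of which are conditioned on, the remainder is $\varepsilon_n=n^{-2s/(2s+k)}$ when the conditional mean stays away from zero. Without this restriction, it is the larger of this rate and $n^{-s/(3s+d)}$.
We prove that, for every $s>0$, these orders cannot be improved by any sequential design or any estimator.
The construction relies on a resampling step which removes the second-order variance of Pick--Freeze products.
\end{abstract}

\section{Introduction}

Global sensitivity analysis asks how much of the variability of a simulator output $Y$ is due to each of its random inputs $\X=(X_1,\dots,X_k)$. The usual answer is given by Sobol' indices \cite{Sobol}. Their estimation reduces to that of two ordinary moments and of $\eta_u=\E[\E[Y\mid\X_u]^2]$, where $u$ is a group of $d$ inputs. Model runs are expensive, so one wants the smallest error on $\eta_u$ for a given number of runs.

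Two families of estimators are relevant here. Pick--Freeze and nested estimators repeat the value of $\X_u$ across several runs, and can reach the rate $n^{-1/2}$ without regularity assumptions \cite{Janon,Sun,ZhangChen}. Given-data estimators use one i.i.d.\ sample. Their efficiency bound is known \cite{Doksum,Klein} and is attained for sufficiently smooth models \cite{DaVeiga}. Smoothness $d/4$ is the classical threshold for root-$n$ estimation of such quadratic functionals from an i.i.d.\ sample \cite{BickelRitov,Robins}.

Boucharif, Morio and Rochet \cite{BMR} showed that importance sampling lowers the given-data bound, and they found the density $q^*$ that minimises it. Their result is an oracle statement. The density $q^*$ depends on the unknown model, the runs needed to approximate it do not enter the bound, and the existence of an efficient estimator is assumed. This leaves open what can be achieved with $n$ runs in total.

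In this work, we answer this question up to the exact order of the second term of the risk. We give an unbiased procedure whose variance is at most $(V^*+C\varepsilon_n)/n$, with all runs counted, uniformly over H\"older classes of any smoothness $s>0$. The constant $V^*$ is strictly smaller than the optimum of \cite{BMR}, except when the noise level is proportional to the mean response. We then prove a lower bound with a remainder of the same order. There are two regimes, depending on whether $\E[Y\mid\X_u]$ may vanish.

Two recent works are closest to ours. First, Demange-Chryst and Boucharif \cite{DCB} add control variates to the method of \cite{BMR}. They obtain oracle zero-variance estimators of several indices at once for non-negative deterministic models, and assess a learned version numerically. Second, Li and Simchi-Levi \cite{LiSL}, following Armstrong \cite{Armstrong}, show that efficiency in sequential experiments is governed by a generalised Neyman allocation \cite{Neyman}. Our $V^*$ is the value of such an allocation, as is the benchmark of adaptive stratified integration \cite{EtoreJourdain,CarpentierMunos}, and we claim no novelty for this principle. The sharp second-order result of \cite{LiSL} concerns linear functionals, and its lower bound holds for unbiased estimators, up to logarithmic factors. Our contribution is the exact second-order rate for the quadratic functional $\eta_u$, over all estimators, together with a design that attains it.

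Section 2 sets the notation and recalls the result of \cite{BMR}. Section 3 states the main theorem and constructs the procedure. Section 4 gives two analytical illustrations, and Section 5 concludes. The longer proofs are in the Appendix.

\section{Main notation}

\subsubsection*{Definition of Sobol' indices}

Let $Y=f(\X,\W)$ be square-integrable. The input $\X\in\mathbb R^k$ has a known density $p$, and the uncontrolled noise $\W$ is independent of $\X$. Fix $u\subseteq\{1,\dots,k\}$ with $d=|u|\ge1$. For a function $F$ of $\x$, write $\overline F(\x_u)=\E_p[F(\X)\mid\X_u=\x_u]$. We set
\[
\mu(\x)=\E[f(\x,\W)],\qquad \tau^2(\x)=\Var f(\x,\W),\qquad m=\overline\mu,\qquad \eta_u=\E_p[m^2].
\]
The Sobol' index of the group $u$ is $(\eta_u-\E_p[Y]^2)/\Var_p(Y)$. As in \cite{BMR}, our target is $\eta_u$.

\subsubsection*{Importance sampling and sequential designs}

In \cite{BMR}, an i.i.d.\ sample is drawn from a density $q$ and an efficient given-data estimator is applied to reweighted outputs. With $\phi=(\mu^2+\tau^2)^{1/2}$, the minimum over $q$ of the asymptotic variance is \cite[Section 3.3]{BMR}
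\begin{equation}\label{eq:source}
\sopt=\big(\E_p\sqrt S\big)^2-\eta_u^2,\qquad S=4m^2\,\overline\phi^{\,2}-3m^4 .
\end{equation}

We allow any way of spending the budget. A \emph{procedure with budget $n$} selects at most $n$ input points one after another. Each point is a measurable function of an independent random seed and of the previous outputs, and each run uses a fresh copy of $\W$. The procedure then returns an estimate $\widehat\eta$. Operations that do not call the model, such as integrating a known function against $p$, are free.

\subsubsection*{Classes of models}

Let $s>0$ and $L\ge3$. The H\"older ball $\mathcal H^s(L)$ consists of the functions on the unit cube whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of order $\lceil s\rceil-1$ being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.

For the minimax results, $p$ is uniform on $[0,1]^k$. Any other density, with dependent components or not, reduces to this one by the Rosenblatt transform \cite{Rosenblatt}, taking the coordinates in $u$ first. This leaves $\eta_u$ unchanged, and the assumptions then bear on the transformed model. We assume
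\begin{equation}\label{eq:class}
\mu,\tau\in\mathcal H^s(L),\qquad \tau\ge1/L,\qquad \sup_{\x}\E\big[e^{|f(\x,\W)|/L}\big]\le L,
\end{equation}
and consider two classes $\mathcal M$ of models, each with its own rate $\varepsilon_n$.
\begin{itemize}
\item \textbf{Case A -- Non-vanishing conditional mean:} all models satisfying \eqref{eq:class} and $m\ge1/L$, with
\[
\varepsilon_n=n^{-2s/(2s+k)}.
\]
\item \textbf{Case B -- Unrestricted conditional mean:} all models satisfying \eqref{eq:class}, with
\[
\varepsilon_n=\max\big(n^{-2s/(2s+k)},\,n^{-s/(3s+d)}\big).
\]
\end{itemize}
In both cases $Y$ and $\mu$ may change sign, subject to the stated condition on $m$. The letters $c$ and $C$ denote positive constants that depend only on $(s,k,L)$ and may change from line to line. We set $\sgn(0)=1$.

\section{Main results}

\subsection{Optimal variance and its remainder}

The leading term of the optimal risk is
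\begin{equation}
V^*=4\big(\E_p[\,|m|\,\tau\,]\big)^2,
\end{equation}
which corresponds to a sampling density proportional to $p\,|m|\,\tau$. We first compare it with \eqref{eq:source}.

\begin{proposition}\label{prop:compare}
For any density $p$ and any square-integrable model, $V^*\le\sopt$. Equality holds if and only if there is a constant $\lambda\ge0$ such that $\mu m\ge0$ and $\tau=\lambda|\mu|$ almost surely on $\{m\ne0\}$.
\end{proposition}

\begin{proof}
An integrable random vector $\xi$ in the Euclidean plane satisfies $\E|\xi|\ge|\E\xi|$, with equality exactly when it stays on a half-line from the origin. Applied to $(\mu,\tau)$ conditionally on $\X_u$, this gives $\overline\phi^{\,2}\ge m^2+\overline\tau^2$, hence $S\ge m^4+4m^2\overline\tau^2$. Applied to $(m^2,2|m|\overline\tau)$, it then gives $(\E_p\sqrt S)^2\ge\eta_u^2+V^*$.

The first step is an equality if and only if $(\mu,\tau)$ is a non-negative multiple of $(m,\overline\tau)$ on $\{m\neq0\}$. The second is an equality if and only if $\overline\tau/|m|$ is constant on that set. Together these are the stated condition.
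\end{proof}

There is no conflict with the efficiency bound used in \cite{BMR}. That bound treats the law of the inputs as unknown, whereas importance sampling requires it to be known. We can now state our main result.

\begin{theorem}\label{thm:main}
In Case A and in Case B, for every $s>0$, there exist $c$, $C$ and $n_0$ such that the following holds for all $n\ge n_0$.
\begin{enumerate}
\item[(i)] The procedure of Section~\ref{sec:learn} has budget $n$ and satisfies, for every model in $\mathcal M$,
\[
\E[\widehat\eta]=\eta_u,\qquad \Var(\widehat\eta)\le\frac{V^*+C\varepsilon_n}{n}\le\frac{\sopt+C\varepsilon_n}{n}.
\]
\item[(ii)] For every procedure with budget $n$, biased or not, some model in $\mathcal M$ satisfies
\[
\E\big[(\widehat\eta-\eta_u)^2\big]\ge\frac{V^*+c\,\varepsilon_n}{n}.
\]
In Case A, this remains true with $\sopt$ in place of $V^*$.
\end{enumerate}
\end{theorem}

In other words, with the infimum taken over all procedures with budget $n$,
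\[
\inf_{\widehat\eta}\ \sup_{\mathcal M}\ \Big\{n\,\E\big[(\widehat\eta-\eta_u)^2\big]-V^*\Big\}\asymp\varepsilon_n .
\]
In Case B, the term $n^{-s/(3s+d)}$ dominates when $k<4s+2d$. It is the cost of checking that $m$ is small on the regions that the optimal density neglects. It decays more slowly than $n^{-1/3}$, however large $s$ is.

\subsection{Importance sampling in two rounds}\label{sec:two}

In this subsection $p$ is arbitrary. A \emph{plan} consists of:
\begin{itemize}
\item a square-integrable approximation $b(\x)$ of $\mu$, with $a=\overline b$, and an integrable approximation $v(\x_u)$ of $m^2$;
\item approximations $t(\x)$ of $\tau$ and $g(\x_u)$ of $|m|$, both bounded above and below by positive constants;
\item a partition of the range of $\X_u$, up to a null set, into strata $A_1,\dots,A_I$ with probabilities $\pi_i>0$. We write $\pi(\x_u)=\pi_i$ on $A_i$.
\end{itemize}

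As in stratified quadrature \cite{Haber}, draw independently one node $\Z_i$ from the law of $\X_u$ given $\X_u\in A_i$. The nodes define a random probability measure on the inputs,
\[
\hP[F]=\sum_{i=1}^I\pi_i\,\overline F(\Z_i),
\]
which satisfies
\begin{equation}\label{eq:nodes}
\E\,\hP[F]=\E_p[F],\qquad \Var\,\hP[F]=\sum_i\pi_i^2\,\Var\,\overline F(\Z_i)\le\E_p[\pi F^2].
\end{equation}
We call the model $2N$ times, always with $\X_u$ equal to one of the nodes.

\subsubsection*{First step: estimation of $m$ at the nodes}

Let $\Lambda_1=\hP[gt]$. Draw $\X^{(1)},\dots,\X^{(N)}$ independently from $gt\,d\hP/\Lambda_1$ and run the model. With the residuals $D_l=(Y^{(l)}-b(\X^{(l)}))/t(\X^{(l)})$, set
\[
\tm(\Z_i)=a(\Z_i)+\frac{\Lambda_1}{N\pi_i\,g(\Z_i)}\sum_{l=1}^N\mathbf 1\{\X^{(l)}_u=\Z_i\}\,D_l .
\]

\subsubsection*{Second step: resampling proportionally to the estimate}

Let $\Lambda_2=\hP[|\tm|t]$. Draw $\X^{(N+1)},\dots,\X^{(2N)}$ independently from $|\tm|t\,d\hP/\Lambda_2$, run the model, and define $D_l$ as before. The estimator is
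\begin{equation}\label{eq:T}
T=\E_p[v]+\hP[a\tm-v]+\frac{\Lambda_2}{N}\sum_{l=N+1}^{2N}\sgn\big(\tm(\X_u^{(l)})\big)\,D_l .
\end{equation}
If $\Lambda_2=0$, the second step is skipped and the last term is zero.

\begin{proposition}\label{prop:var}
For any square-integrable model and any plan, $\E[T]=\eta_u$. Moreover, with $\omega=(\tau^2+(\mu-b)^2)/t$,
\begin{equation}\label{eq:var}
\Var(T)\le\Var\,\hP[m^2-v]+\frac1N\,\E\Big[\hP[gt]\,\hP[m^2\omega/g]+\hP[|\tm|t]\,\hP[|\tm|\omega]\Big].
\end{equation}
\end{proposition}

\begin{proof}
Given the nodes and the first step, the last term of \eqref{eq:T} is an average of $N$ i.i.d.\ variables with mean $\hP[\tm(m-a)]$ and second moment $\Lambda_2\hP[|\tm|\omega]$. The conditional mean of $T$ is therefore $\E_p[v]+\hP[m\tm-v]$.

For a function $F$ of $\x_u$, the quantity $\hP[F(\tm-a)]$ is the average over $l\le N$ of $\Lambda_1(F/g)(\X_u^{(l)})D_l$. Given the nodes $\Z=(\Z_i)_i$, these variables are i.i.d.\ with mean $\hP[F(m-a)]$ and second moment $\Lambda_1\hP[F^2\omega/g]$. Thus
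\begin{equation}\label{eq:linear}
\E\big[\hP[F\tm]\mid\Z\big]=\hP[Fm],\qquad \Var\big(\hP[F\tm]\mid\Z\big)\le\frac{\Lambda_1}{N}\,\hP[F^2\omega/g].
\end{equation}
Taking $F=m$ gives $\E[T\mid\Z]=\E_p[v]+\hP[m^2-v]$. Both claims follow from \eqref{eq:nodes} and the law of total variance.
\end{proof}

\noindent\textbf{Remark.}
The key feature of \eqref{eq:var} is that $\tm$ enters the averages through $|\tm|$ and not through $\tm^2$. Wherever $\tm$ has the correct sign, $|\tm|$ is linear in the noise, and the noise averages out over the nodes. The second step is a form of sampling importance resampling \cite{Rubin}, combined with control variates as in \cite{OwenZhou,DCB}. The idea that data-dependent sample sizes can make unbiased estimation of a nonlinear function efficient goes back to inverse sampling \cite{DeGroot}.

The next lemma shows that the excess over $V^*$ is quadratic in the errors of the plan. It uses no smoothness. Put
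\[
H=\frac{(|m|-g)^2}{g},\qquad \Delta=(\mu-b)^2+(\tau-t)^2,\qquad \underline g_i=\inf_{A_i}g,
\]
and, for an integer $j\ge1$,
\[
e=\E_p[H+g\Delta],\qquad
\beta=\sum_{i=1}^I\frac{\pi_i\,\underline g_i}{(N\pi_i\,\underline g_i^{3})^{j}},\qquad
\zeta=\E_p\Big[\pi\Big(g+\frac{m^2}{g}\Big)^2+\frac1{Ng}\Big].
\]

\begin{lemma}\label{lem:expand}
Assume that $|\mu|,\tau,g\le L$, $|b|\le3L$, $1/L\le t\le L$, and that the moment bound in \eqref{eq:class} holds. Then, for a constant $C_j$ depending only on $j$ and $L$,
\[
2N\,\Var(T)\le V^*+2N\,\Var\,\hP[m^2-v]+C_j\big(e+e^2+\beta+\beta^2+\zeta\big).
\]
\end{lemma}

We prove this lemma in Appendix~\ref{app:upper}. The term $\beta$ accounts for sign errors in $\tm$.

\subsection{Learning the optimal distribution: sequential construction}\label{sec:learn}

We return to Cases A and B. Let $\mathcal P_h^k$ be the space of functions on $[0,1]^k$ that are, on each dyadic cube of side $h$, polynomials of degree at most $\lceil s\rceil-1$ in each variable. For $0<y\le1$, let $[y]$ be the power of two in $[y,2y)$.

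The procedure is a sequence of stages. A stage of size $N$ receives functions $(b^\circ,t)$ with $|b^\circ|\le L$ and $1/L\le t\le L$. It builds a plan, computes $T$, and returns updated functions. Throughout, $h=[\varepsilon_N^{1/(2s)}]$ and $\kappa=\min(s,1)$.

\paragraph{Plan in Case A.}
Take $b=b^\circ$, $a=\overline b$ and $g=\max(a,1/L)$. Let $v$ be the orthogonal projection of $a^2$ on $\mathcal P_h^d$. Fix $\gamma>0$ small enough that
\[
\gamma\le\frac{k}{2s+k},\qquad \gamma\le2\kappa\Big(\frac{1-\gamma}{d}-\frac1{2s+k}\Big),
\]
which is possible because $d<2s+k$. The strata are the dyadic cubes of side $h_1=[N^{-(1-\gamma)/d}]$. For $N$ at least some constant $N_*$,
\begin{equation}\label{eq:h1}
h_1\le h,\qquad Nh_1^d\ge N^\gamma,\qquad h_1^d\le C\varepsilon_N,\qquad Nh_1^d\,(h_1/h)^{2\kappa}\le C.
\end{equation}

\paragraph{Plan in Case B.}
Let $\rho=N^{-s/(3s+d)}$ and $h_0=[\rho^{1/s}]$. First make $N_0=\lceil N\rho\rceil$ exploratory runs at independent uniform points. Estimate each coefficient of $m$ in an orthonormal basis $(\psi)$ of $\mathcal P^d_{h_0}$ by the sample mean of $Y\psi(\X_u)$. Let $a$ be the resulting function, clipped to $[-L,L]$, and take
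\[
b=b^\circ-\overline{b^\circ}+a,\qquad g=\max(|a|,\rho),\qquad v=a^2 .
\]
For $l\ge0$, let $g_l=2^l\rho$ and let $P_l$ be the volume of $\{g_l\le g<2g_l\}$. If $P_l>0$, cut this set along its first coordinate into $\lceil N\rho\,g_l^2P_l\rceil$ strata of equal volume. Then
\begin{equation}\label{eq:piB}
\pi\le\frac{4}{N\rho\,g^2}.
\end{equation}

\paragraph{Update.}
The update reuses the runs of the first step of Section~\ref{sec:two}. Let $w=1$ in Case A and $w=g$ in Case B, and let $(\psi)$ be a basis of $\mathcal P_h^k$ that is orthonormal in $L^2(w\,d\x)$. We estimate $\mu_1=\mu$ and $\mu_2=\mu^2+\tau^2$ by
\begin{equation}\label{eq:update}
\widehat\mu_\nu=\sum_\psi\Big(\frac{\Lambda_1}{N}\sum_{l=1}^N\frac{w\psi}{gt}(\X^{(l)})\,(Y^{(l)})^\nu\Big)\psi,\qquad\nu=1,2 .
\end{equation}
The function $b^\circ_{\mathrm{new}}$ is $\widehat\mu_1$ clipped to $[-L,L]$. The function $t^2_{\mathrm{new}}$ is $\widehat\mu_2-(b^\circ_{\mathrm{new}})^2$ clipped to $[L^{-2},L^2]$.

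\begin{lemma}\label{lem:stage}
Let $\ell(b^\circ,t)=\E_p\big[|m|\{(\mu-b^\circ)^2+(\tau-t)^2\}\big]$. For every model in $\mathcal M$, every $N\ge N_*$ and every admissible pair $(b^\circ,t)$, a stage satisfies $\E[T]=\eta_u$ and
\[
2N\,\Var(T)\le V^*+C\big(\varepsilon_N+\ell(b^\circ,t)\big),\qquad
\E\,\ell(b^\circ_{\mathrm{new}},t_{\mathrm{new}})\le C\varepsilon_N .
\]
\end{lemma}

This lemma is also proved in Appendix~\ref{app:upper}.

\paragraph{Complete procedure.}
A stage costs $2N$ runs in Case A and $2N+N_0$ in Case B. For $i\ge1$, let $N_i$ be the largest size whose cost is at most $n2^{-i}$, and let $J$ be the last index with $N_J\ge N_*$. Run the stages of sizes $N_J,\dots,N_1$ in this order. Start from $(b^\circ,t)=(0,1)$ and pass each update to the next stage. If $T_i$ is the estimate from the stage of size $N_i$, return
\[
\widehat\eta=\frac1{n'}\sum_{i=1}^J2N_i\,T_i,\qquad n'=\sum_{i=1}^J2N_i .
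\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The total cost is at most $n$. Since $N\varepsilon_N$ is a positive power of $N$, we have $\sum_iN_i\varepsilon_{N_i}\le Cn\varepsilon_n$. Maximality of $N_i$ gives $n2^{-i}\le2N_i+CN_i\varepsilon_{N_i}$, and maximality of $J$ gives $n2^{-J}\le C$. Hence $n'\ge n(1-C\varepsilon_n)$.

For $i<J$ we have $N_i\le CN_{i+1}$. By Lemma~\ref{lem:stage}, the pair received by stage $i$ thus satisfies $\E\,\ell\le C\varepsilon_{N_i}$. This also holds for $i=J$, because $\ell$ and $N_J$ are bounded. Each $T_i$ is unbiased given the earlier stages, so $\widehat\eta$ is unbiased and the $T_i$ are uncorrelated. Since $V^*\le4L^4$, for large $n$ we obtain
\[
\Var(\widehat\eta)\le\frac1{n'^2}\sum_i2N_i\,(V^*+C\varepsilon_{N_i})\le\frac{V^*+C\varepsilon_n}{n}.
\]
Proposition~\ref{prop:compare} gives the last inequality of (i).
\end{proof}

\subsection{Optimality of the remainder}

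Part (ii) requires a lower bound that loses almost nothing on the leading constant. We use a prior with one Gaussian parameter $\theta$ and many small independent bumps with three-valued amplitudes $\xi_j$. If the bumps were known, the posterior variance due to $\theta$ would already account for $V^*/n$. An adaptive design may cancel the linear effect of an unknown bump on the posterior mean of $\eta_u$. We show that it cannot cancel the curvature, which yields the additional term. The complete proof is in Appendix~\ref{app:lower}.

\section{Analytical illustrations}

\subsection{Reduction of the leading term}

Let $X_1,X_2$ be independent and uniform on $[0,1]$, let $W$ be standard normal, and take $u=\{1\}$ and
\[
Y=(1+X_1)(4X_2-1)+\sigma W,\qquad\sigma>0.
\]
Then $m=1+x_1$ and $\eta_u=7/3$. The model falls under Case A for every $s$, provided $L$ is large enough. Since $\overline\phi\ge\overline{|\mu|}=5m/4$, we have $S\ge13m^4/4$. Therefore
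\[
\sopt\ge\tfrac94\,\eta_u^2=12.25,\qquad V^*=9\sigma^2 .
\]
The ratio between the oracle variance \eqref{eq:source} and $V^*$ is unbounded as $\sigma\to0$.

\subsection{Effect of the resampling step}

Let $Y=1+W$, with the exact plan $b=v=g=t=1$ and $I\le N$ strata of equal probability. Here $V^*=4$. Suppose first that the second step used the same distribution as the first and weighted its residuals by $\tm$, as a Pick--Freeze product does. Its normalised variance would be exactly
\[
2+2\,\E\,\hP[\tm^2]=4+\frac{2I}{N}.
\]
For the estimator \eqref{eq:T}, inequality \eqref{eq:chi} below gives, for every $j\ge1$,
\[
2N\,\Var(T)=2+2\,\E\big[\hP[|\tm|]^2\big]\le4+\frac2N+C_j\Big(\frac IN\Big)^{j}.
\]
With $I\approx N^{0.9}$, the excess falls from order $N^{-0.1}$ to order $N^{-1}$. This is what permits the very fine strata of Case A.

\section{Conclusion}

We have replaced the oracle variance of \cite{BMR} by a guarantee in which every model run is counted. The leading constant is never larger, the estimator is unbiased, and any positive smoothness suffices. The remainder has the smallest order that a sequential design can achieve.

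The result has limitations. The procedure uses $s$, $L$ and the knowledge of which case applies. The theorem concerns a single $\eta_u$ and a noise level bounded away from zero, although Proposition~\ref{prop:var} and Lemma~\ref{lem:expand} also cover deterministic models. The constants in the remainder are not optimised, and we have not studied the method numerically. Adaptation to $s$, and the rates between Cases A and B when the set where $m$ is small has controlled volume, remain open.

\appendix

\section{Proofs of Lemmas~\ref{lem:expand} and~\ref{lem:stage}}\label{app:upper}

We use Rosenthal's inequality \cite{Rosenthal}: for independent centred variables $\xi_l$ and $\nu\ge2$,
\[
\E\Big|\sum_l\xi_l\Big|^\nu\le C_\nu\Big\{\Big(\sum_l\E\xi_l^2\Big)^{\nu/2}+\sum_l\E|\xi_l|^\nu\Big\}.
\]

\subsection*{Proof of Lemma~\ref{lem:expand}}

Constants here depend on $j$ and $L$. Put $\varsigma=\E_p[|m|\tau]$, so that $V^*=4\varsigma^2$. The quantities $\varsigma$, $\Delta$, $\omega$ and $\Lambda_1$ are bounded, and
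\begin{equation}\label{eq:elem}
\max(H,2|m|)\le g+m^2/g\le3g+2H .
\end{equation}
We bound the two products in \eqref{eq:var} using $xy\le(x+y)^2/4$.

\textbf{First product.} It is at most $\hP[F_1]^2$, where
\[
F_1=\frac12\Big(gt+\frac{m^2\omega}{g}\Big)=|m|\tau+\frac{(gt-|m|\tau)^2+m^2(\mu-b)^2}{2gt}.
\]
We have $(gt-|m|\tau)^2\le2g^2(t-\tau)^2+2\tau^2gH$. With \eqref{eq:elem}, this gives $F_1\le|m|\tau+C(H+g\Delta)$. Also $0\le F_1\le C(g+m^2/g)$. By \eqref{eq:nodes},
\begin{equation}\label{eq:prod1}
\E\big[\hP[F_1]^2\big]\le(\varsigma+Ce)^2+C\zeta .
\end{equation}

\textbf{Sign errors.} Write $|\tm|=\sgn(m)\tm+2\chi$, where $\chi$ is the negative part of $\sgn(m)\tm$. Then
\[
0\le\chi\le|\tm-m|\,\mathbf 1\{|\tm-m|>|m|\}.
\]
Condition on the nodes, evaluate all functions at $\Z_i$, and put $r=N\pi_ig$. A draw of the first step falls on $\Z_i$ with probability at most $L\pi_ig/\Lambda_1$, and the residuals have bounded conditional moments of each order. So $\tm-m$ is a sum of independent centred terms whose $\nu$-th absolute moments add up to at most $C_\nu\Lambda_1^{\nu-1}r^{1-\nu}$. Its variance is at most $C/r$. If $r\ge L^{-2}$, Rosenthal's inequality bounds its moment of order $4j$ by $Cr^{-2j}$.

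We claim that
\begin{equation}\label{eq:chi}
\E[\chi^2\mid\Z]^{1/2}\le C\big(H+g\,(rg^2)^{-j}\big).
\end{equation}
There are three cases.
\begin{itemize}
\item If $rg^2\le1$, the left side is at most $Cr^{-1/2}=Cg(rg^2)^{-1/2}\le Cg(rg^2)^{-j}$.
\item If $rg^2>1$ and $|m|<g/2$, it is at most $Cr^{-1/2}\le Cg\le4CH$.
\item If $rg^2>1$ and $|m|\ge g/2$, then $r\ge L^{-2}$ and $\chi\le|\tm-m|^{2j}(2/g)^{2j-1}$. The left side is at most $Cr^{-j}g^{1-2j}$.
\end{itemize}

\textbf{Second product.} It is at most $\hP[|\tm|F_2]^2$, where $F_2=(t+\omega)/2=\tau+\Delta/(2t)$ is bounded. Write
\[
\hP[|\tm|F_2]=U+R,\qquad U=\hP[\sgn(m)\tm F_2],\qquad R=2\hP[\chi F_2].
\]
Apply \eqref{eq:linear} with $F=\sgn(m)\overline{F_2}$, then \eqref{eq:nodes} and \eqref{eq:elem}. This yields
\[
0\le\E U=\E_p[|m|F_2]\le\varsigma+Ce,\qquad \Var(U)\le C\,\E_p[\pi m^2]+\frac CN\,\E_p[1/g]\le C\zeta .
\]
Minkowski's inequality and \eqref{eq:chi} give $\E[R^2\mid\Z]^{1/2}\le C(\hP[H]+\beta)$. Hence $0\le\E R\le C(e+\beta)$ and $\E R^2\le C(e^2+\zeta+\beta^2)$. It follows that
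\begin{align}
\E[(U+R)^2]&\le(\E U+\E R)^2+2\Var(U)+2\E R^2\notag\\
&\le\varsigma^2+C(e+e^2+\beta+\beta^2+\zeta).\label{eq:prod2}
\end{align}
Inserting \eqref{eq:prod1} and \eqref{eq:prod2} in \eqref{eq:var} proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:stage}}

Write $\ell=\ell(b^\circ,t)$, which is bounded. The functions $m$, $m^2$, $\mu_1$ and $\mu_2$ belong to $\mathcal H^s(C)$. Unbiasedness follows from Proposition~\ref{prop:var}, applied in Case B conditionally on the exploratory runs. In both cases the plan satisfies the hypotheses of Lemma~\ref{lem:expand}.

\textbf{Variance in Case A.}
Since $m\ge1/L$, we have $|g-m|\le|a-m|$ and $\|a-m\|_2^2\le\|b-\mu\|_2^2\le L\ell$. Thus $e+e^2\le C\ell$. With $j=\lceil1/\gamma\rceil$, \eqref{eq:h1} gives $\beta\le C/N$ and $\zeta\le C\varepsilon_N$.

It remains to bound $\Var\,\hP[m^2-v]$. Let $Q\in\mathcal P_h^d$ be the piecewise Taylor polynomial of $m^2$ of degree $\lceil s\rceil-1$, so that $|m^2-Q|\le Ch^s$. The oscillation of $m^2-Q$ on a stratum is at most $Ch^s(h_1/h)^\kappa$. For $s\le1$ this is the H\"older condition, and for $s>1$ it follows from $|\nabla(m^2-Q)|\le Ch^{s-1}$.

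Next, $Q-v$ is the projection of $Q-a^2$, so $\|Q-v\|_2^2\le C(h^{2s}+\ell)$. On a dyadic cube of side $h$, equivalence of norms on polynomials bounds $\sup|\nabla(Q-v)|^2$ by $Ch^{-2}$ times the mean of $(Q-v)^2$ over the cube. Summing the squared oscillations in \eqref{eq:nodes} and using \eqref{eq:h1},
\[
N\,\Var\,\hP[m^2-v]\le CNh_1^d\,(h_1/h)^{2\kappa}(h^{2s}+\ell)\le C(\varepsilon_N+\ell).
\]
Lemma~\ref{lem:expand} now gives the variance bound.

\textbf{Variance in Case B.}
Note that $N\rho^3=\rho^{-d/s}\ge1$ and $N_0h_0^d\ge\rho^{-2}$. The projection kernel of $\mathcal P^d_{h_0}$ is bounded by $Ch_0^{-d}$, vanishes unless its two arguments lie in the same cube, and reproduces polynomials. Before clipping, $a$ therefore has pointwise bias at most $Ch_0^s$. By Rosenthal's inequality, its fourth central moment is at most $C(N_0h_0^d)^{-2}$. Clipping reduces the error, so
\[
\Gamma:=1+|a-m|/\rho\qquad\text{satisfies}\qquad\sup_{\x_u}\E[\Gamma^4(\x_u)]\le C .
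\]

Condition on the exploratory runs. Since $\big||m|-g\big|\le\rho\Gamma$ and $g\ge\rho$,
\[
H\le\rho\Gamma^2,\qquad |m|\le2g\Gamma,\qquad |m^2-a^2|\le3\rho g\Gamma^2 .
\]
Moreover $\overline{(\mu-b)^2}\le\overline{(\mu-b^\circ)^2}+(m-a)^2$. With \eqref{eq:nodes} and \eqref{eq:piB}, we obtain
\[
e\le C\big(\ell+\rho\,\E_p[\Gamma^2]\big),\qquad
\zeta\le\frac{C\,\E_p[\Gamma^4]}{N\rho},\qquad
N\,\Var\,\hP[m^2-a^2]\le C\rho\,\E_p[\Gamma^4].
\]
With $j=1$,
\[
\beta=\sum_i\frac1{N\underline g_i^2}\le\sum_{l\ge0}\Big(\rho P_l+\frac1{Ng_l^2}\Big)\le\rho+\frac2{N\rho^2}\le3\rho .
\]
Apply Lemma~\ref{lem:expand} and average over the exploratory runs. As $T$ is conditionally unbiased, this gives $2N\,\Var(T)\le V^*+C(\rho+\ell)$, and $\rho\le\varepsilon_N$.

\textbf{Error of the update.}
In Case B, we again condition on the exploratory runs. The estimator \eqref{eq:update} does not depend on the choice of orthonormal basis. Since $w$ depends only on $\x_u$, we may use products $\psi=\psi_\alpha(\x_u)\psi'_{\alpha'}(\x_{-u})$. Here the $\psi_\alpha$, at most $Ch^{-d}$ in number, are orthonormal in $L^2(w\,d\x_u)$, and the $\psi'_{\alpha'}$ are orthonormal in $L^2(d\x_{-u})$. The second factor is absent if $d=k$.

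Given the nodes, the coefficient of $\psi$ in \eqref{eq:update} has mean $\hP[w\mu_\nu\psi]$. Its variance is at most $C\hP[w\psi^2]/N$, because $w/g\le L$. Thus $\widehat\mu_\nu$ is unbiased for the projection of $\mu_\nu$ on $\mathcal P_h^k$ in $L^2(w\,d\x)$, and this projection has error at most $Ch^s$. Bessel's inequality in the index $\alpha'$ gives
\[
\E\int w\,(\widehat\mu_\nu-\mu_\nu)^2\le C\Big(h^{2s}+\frac{h^{-k}}N\Big)+\Sigma,\qquad
\Sigma=\sup_{\x_{-u}}\sum_\alpha\Var\,\hP\big[w\,\psi_\alpha\,\mu_\nu(\cdot,\x_{-u})\big].
\]
The first term is at most $C\varepsilon_N$.

In Case A, take for $\psi_\alpha$ the rescaled tensor Legendre polynomials, each supported on one cube of side $h$. The oscillation of $\psi_\alpha\,\mu_\nu(\cdot,\x_{-u})$ on a stratum of that cube is at most $Ch^{-d/2}(h_1/h)^\kappa$. By \eqref{eq:nodes} and \eqref{eq:h1},
\[
\Sigma\le Ch^{-d}h_1^d\,(h_1/h)^{2\kappa}\le Ch^{-d}/N\le C\varepsilon_N.
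\]
In Case B, \eqref{eq:nodes}, \eqref{eq:piB} and $h\ge\rho^{1/s}$ give
\[
\Sigma\le C\sum_\alpha\E_p[\pi g^2\psi_\alpha^2]\le\frac{Ch^{-d}}{N\rho^2}\le C\rho .
\]

Finally, $(\mu-b^\circ_{\mathrm{new}})^2+(\tau-t_{\mathrm{new}})^2$ is bounded. Since $\tau\ge1/L$, it is also at most $C\sum_\nu(\widehat\mu_\nu-\mu_\nu)^2$. We have $|m|\le Lw$ in Case A and $|m|\le w+\rho\Gamma$ in Case B. Taking expectations gives $\E\,\ell(b^\circ_{\mathrm{new}},t_{\mathrm{new}})\le C\varepsilon_N$. \qed

\section{Proof of the lower bound}\label{app:lower}

We may assume that the procedure makes exactly $n$ runs and, after clipping, that $\widehat\eta\in[0,L^2]$. Let $\D$ denote the seed together with the outputs. It determines all design points. Throughout, $n$ is large.

\subsection*{A decomposition of the Bayes risk}

Let $\theta$ be Gaussian. Independently, let $\xi_1,\dots,\xi_K$ be i.i.d.\ in $\{-1,0,1\}$, with mass $\alpha\le1/3$ at each of $\pm1$. Let $B_1,\dots,B_K$ be disjoint sets of inputs. We consider models with Gaussian outputs, whose law at $\x$ depends only on $(\theta,\xi_j)$ if $\x\in B_j$, and only on $\theta$ outside these sets. Expectations now include the prior.

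Let $\mathbb P_{j,z}$ be the law of $(\D,\theta)$ given $\xi_j=z$, and put $\mathcal K_j=\max_\pm\mathrm{KL}(\mathbb P_{j,0},\mathbb P_{j,\pm1})$. Let $n_j$ be the number of runs in $B_j$, and suppose that the corresponding divergence for one run in $B_j$ is at most $\iota(\theta)$. Reveal the other amplitudes, which can only increase the divergence, and apply the chain rule. Since $\mathbb P(\xi_j=0)\ge1/3$,
\begin{equation}\label{eq:KL}
\mathcal K_j\le\E[\iota(\theta)\,n_j\mid\xi_j=0]\le3\,\E[\iota(\theta)\,n_j].
\end{equation}
Write $F(\xi)=\E[\eta_u\mid\D,\xi]$, viewed as a function of $\xi$ for fixed $\D$. Let $\xi^{j,z}$ be $\xi$ with its $j$-th entry replaced by $z$, and set
\[
\Delta_j=\E\big[F(\xi^{j,1})-2F(\xi^{j,0})+F(\xi^{j,-1})\mid\D,\theta\big].
\]

\begin{lemma}\label{lem:bayes}
We always have $\E[(\widehat\eta-\eta_u)^2]\ge\E\,\Var(\eta_u\mid\D,\xi)$. Suppose that $\sum_j\mathcal K_j\le K/16$, and that $\min_j\Delta_j\ge\Delta_*$ with probability at least $1-\alpha/8$, for some number $\Delta_*>0$. Then
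\[
\E[(\widehat\eta-\eta_u)^2]\ge\E\,\Var(\eta_u\mid\D,\xi)+\frac{\alpha K\Delta_*^2}{48}.
\]
\end{lemma}

\begin{proof}
The risk is at least $\E\,\Var(\eta_u\mid\D)$. By the law of total variance,
\begin{align*}
\E\,\Var(\eta_u\mid\D)&=\E\,\Var(\eta_u\mid\D,\xi)+\E\,\Var(F(\xi)\mid\D)\\
&\ge\E\,\Var(\eta_u\mid\D,\xi)+\E\,\Var(F(\xi)\mid\D,\theta).
\end{align*}
Whatever the design, the likelihood factorises over the sets $B_j$ when $\theta$ is fixed. Given $(\D,\theta)$, the $\xi_j$ are therefore independent. Let $w_j$ be the smallest of the three conditional probabilities of $\xi_j$.

For independent variables, the variance of a function is at least the sum of the variances of its main effects. Also, any reals $y_{-1},y_0,y_1,y$ satisfy $\sum_z(y_z-y)^2\ge(y_1-2y_0+y_{-1})^2/6$, by Cauchy--Schwarz. Hence
\[
\Var(F(\xi)\mid\D,\theta)\ge\frac16\sum_jw_j\Delta_j^2 .
\]
We finish as in Assouad's method \cite{Tsybakov}. At least $K/2$ indices satisfy $\mathcal K_j\le1/8$. For these, Pinsker's inequality puts $\mathbb P_{j,1}$ and $\mathbb P_{j,-1}$ within total variation distance $1/4$ of $\mathbb P_{j,0}$, so
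\[
\E w_j\ge\alpha\int\min_z d\mathbb P_{j,z}\ge\alpha/2.
\]
Thus $\E\sum_jw_j\ge\alpha K/4$. The event $\{\min_j\Delta_j<\Delta_*\}$ contributes at most $\alpha K/8$ to this expectation, and the result follows.
\end{proof}

Fix a smooth function $\varphi\not\equiv0$ with $|\varphi|\le1$, compactly supported in the open unit cube of the relevant dimension. Let $\varphi_j$ be its copies rescaled to disjoint cubes of side $h$, and let $\delta=c_0h^s$ for a small constant $c_0$. Then $\delta\sum_j\xi_j\varphi_j\in\mathcal H^s(Cc_0)$, and the same holds for $(1+\delta\sum_j\xi_j\varphi_j)^{-1}-1$.

In both families below, $W$ is standard normal, and the model belongs to the required class whenever $|\theta-\E\theta|\le c_0$, provided $c_0$ is small enough. We also have $\Var(\theta)\le(\log n)^{-2}$ and $(\widehat\eta-\eta_u)^2\le C(1+\theta^4)$. Models outside the class thus contribute at most $o(1/n)$ to
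\[
\mathcal E=n\,\E[(\widehat\eta-\eta_u)^2]-\E[V^*].
\]
It suffices to bound $\mathcal E$ from below.

\subsection*{The rate $n^{-2s/(2s+k)}$}

Let $1/h=\lceil n^{1/(2s+k)}\rceil$, and tile $[0,1]^k$ by $K=h^{-k}$ cubes $B_j$. Take $\alpha=1/3$, $\theta\sim\mathcal N(1,(\log n)^{-2})$ and
\[
Y=\tau(\X)(\theta+W),\qquad \frac1\tau=1+\delta\sum_j\xi_j\varphi_j .
\]
For $|\theta-1|\le c_0$, these models fall under Case A, hence also under Case B. With $G(\xi)=\E_p[\overline\tau^2]$,
\[
\eta_u=\theta^2G,\qquad V^*=\sopt=4\theta^2G^2 .
\]

\textbf{Leading term.} Given $(\D,\xi)$, the law of $\theta$ is $\mathcal N(\widehat\theta,\lambda)$, where
\[
\lambda=\frac1{n+\log^2n},\qquad\widehat\theta=\lambda\Big(\log^2n+\sum_{l=1}^n\frac{Y^{(l)}}{\tau(\X^{(l)})}\Big).
\]
Hence $\Var(\eta_u\mid\D,\xi)\ge4\lambda\widehat\theta^2G^2$. Since $\E[\widehat\theta^2\mid\xi]=\E[\theta^2]-\lambda$,
\begin{equation}\label{eq:leadA}
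n\,\E\,\Var(\eta_u\mid\D,\xi)\ge\E[V^*]-C(\log n)^2/n .
\end{equation}

\textbf{Curvature.} We have $F=(\widehat\theta^2+\lambda)G$, and $\widehat\theta$ is affine in $\xi$ for fixed $\D$. Extend these formulas to $\xi_j\in[-1,1]$, and let primes denote derivatives in $\xi_j$. From $\tau'=-\delta\varphi_j\tau^2$ and $\tau''=2\delta^2\varphi_j^2\tau^3$, we get
\[
G\ge c,\qquad |G'|=2\big|\E_p[\overline\tau\,\tau']\big|\le C\delta/K,\qquad G''\ge2\,\E_p[\overline\tau\,\tau'']\ge c\,\delta^2/K .
\]
For large $n$, this implies $G'^2\le GG''/8$. Therefore $|4\widehat\theta\,\widehat\theta'G'|\le\widehat\theta'^2G+\widehat\theta^2G''/2$, and
\[
F''=(\widehat\theta^2+\lambda)G''+4\widehat\theta\,\widehat\theta'G'+2\widehat\theta'^2G\ \ge\ c\,\frac{\delta^2}{K}\big(\widehat\theta^2+\widehat\theta'^2\big).
\]
Because $\widehat\theta$ is affine, $\widehat\theta(\xi)^2\le5\big(\widehat\theta(\xi^{j,z})^2+\widehat\theta'^2\big)$ for all $z\in[-1,1]$. The second difference of $F$ in $\xi_j$ is at least the minimum of $F''$ on this interval. So, for every $j$,
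\[
\Delta_j\ge c\,\frac{\delta^2}{K}\,\E\big[\widehat\theta(\xi)^2\mid\D,\theta\big].
\]
As $\E[(\widehat\theta(\xi)-1)^2]\le\Var(\theta)\to0$, the last conditional expectation exceeds $1/2$ with probability tending to one. We may thus take $\Delta_*=c\,\delta^2/K$.

\textbf{Information.} For $y=1\pm\delta\varphi_j(\x)$, the divergence of $\mathcal N(\theta,1)$ from $\mathcal N(\theta/y,1/y^2)$ is
\[
-\log y+\tfrac12(y^2-1)+\tfrac12\theta^2(y-1)^2\le C(1+\theta^2)\,\delta^2,
\]
with $C$ absolute when $c_0\le1/2$. By \eqref{eq:KL}, $\sum_j\mathcal K_j\le Cn\delta^2\le Cc_0^2K\le K/16$ for small $c_0$.

Lemma~\ref{lem:bayes} and \eqref{eq:leadA} now give
\[
\mathcal E\ge c\,n\delta^4/K-C(\log n)^2/n\ge c\,n^{-2s/(2s+k)}.
\]
This proves Theorem~\ref{thm:main}(ii) in Case A, for both benchmarks.

\subsection*{The rate $n^{-s/(3s+d)}$ in Case B}

Assume without loss of generality that $1\in u$. Fix a smooth function $m_0(\x_u)\ge0$ in $\mathcal H^s(1)$, supported in $\{x_1\le1/4\}$, with $M=\E_p[m_0]>0$. Fix a smooth function $\psi(x_1)$ with values in $[0,1]$, equal to $1$ for $x_1\le1/4$ and to $0$ for $x_1\ge1/2$.

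For $1/h$ even, tile $\{\x_u:x_1\ge1/2\}$ by $K=h^{-d}/2$ cubes. Let $B_j$ be the set of inputs with $\x_u$ in the $j$-th cube. Take $\theta\sim\mathcal N(0,n^{-2/3})$ and
\[
Y=m(\X_u)+W,\qquad m=m_0+\theta\psi+\delta\sum_j\xi_j\varphi_j .
\]
We choose $\alpha$ and $h$ at the end. Until then, constants do not depend on them. As the supports are disjoint,
\[
\eta_u=\|m_0\|_2^2+2M\theta+\|\psi\|_2^2\,\theta^2+\frac{\delta^2\|\varphi\|_2^2}{2K}\sum_j\xi_j^2 .
\]
Also $\E_p|m|\le M+|\theta|+\delta K^{-1}\sum_j|\xi_j|$, so that
\begin{equation}\label{eq:VB}
\E[V^*]\le4M^2+C(n^{-1/3}+\alpha\delta).
\end{equation}

\textbf{Cost of exploring.} Let $n_+=\sum_jn_j$ and $y=\E[n_+]/n$. Given $(\D,\xi)$, the law of $\theta$ is $\mathcal N(\widehat\theta,\lambda)$, where $\widehat\theta$ and $\lambda$ depend on $\D$ only, and
\[
1/\lambda=n^{2/3}+\sum_l\psi^2(\X^{(l)})\le n^{2/3}+n-n_+ .
\]
Hence $n\lambda\ge1-n^{-1/3}+n_+/n$, and this lower bound lies in $[0,2]$. Moreover
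\[
\Var(\eta_u\mid\D,\xi)\ge4\lambda\big(M+\|\psi\|_2^2\,\widehat\theta\big)^2,\qquad \E|\widehat\theta|\le n^{-1/3}.
\]
The square is at least $M^2-2M|\widehat\theta|$, and it follows that
\begin{equation}\label{eq:leadB}
n\,\E\,\Var(\eta_u\mid\D,\xi)\ge4M^2(1+y)-Cn^{-1/3}.
\end{equation}

\textbf{Cost of not exploring.} Here $\Delta_j=\delta^2\|\varphi\|_2^2/K$ exactly. By \eqref{eq:KL} with $\iota=\delta^2/2$, we have $\sum_j\mathcal K_j\le\frac32\delta^2ny$. If $y\le K/(24n\delta^2)$, Lemma~\ref{lem:bayes} therefore adds $c\,\alpha n\delta^4/K$ to the normalised risk. Otherwise, the term $4M^2y$ in \eqref{eq:leadB} is at least $cK/(n\delta^2)$.

\textbf{Choice of the parameters.} Put $A=n\delta^3/K=2c_0^3\,nh^{3s+d}$. Combining the two alternatives with \eqref{eq:VB} and \eqref{eq:leadB},
\[
\mathcal E\ge c\,\delta\min(\alpha A,\,1/A)-C\alpha\delta-Cn^{-1/3}.
\]
For fixed $\alpha$ and large $n$, we can choose $h$ so that $\alpha^{-1/2}\le A\le2\alpha^{-1/2}$. Then
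\[
\mathcal E\ge\big(c\sqrt\alpha/2-C\alpha\big)\delta-Cn^{-1/3}.
\]
Fix $\alpha$ small enough that the bracket is positive. Since $\delta\asymp n^{-s/(3s+d)}$ and $s/(3s+d)<1/3$, we obtain $\mathcal E\ge c\,n^{-s/(3s+d)}$. Together with the first family, this proves Theorem~\ref{thm:main}(ii) in Case B. \qed

\begin{thebibliography}{99}

\bibitem{Armstrong} T.~B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.

\bibitem{BickelRitov} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.

\bibitem{BMR} H.~Boucharif, J.~Morio and P.~Rochet. Importance sampling for Sobol' indices estimation. arXiv:2507.05958, 2025 (version of March 2026).

\bibitem{CarpentierMunos} A.~Carpentier and R.~Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

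\bibitem{DaVeiga} S.~Da Veiga and F.~Gamboa. Efficient estimation of sensitivity indices. \emph{J. Nonparametr. Stat.}, 25:573--595, 2013.

\bibitem{DeGroot} M.~H. DeGroot. Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.}, 30:80--101, 1959.

\bibitem{DCB} J.~Demange-Chryst and H.~Boucharif. Variance-reduced estimation of global sensitivity indices from a common input-output sample using importance sampling and control variates. arXiv:2612.24598, 2026.

\bibitem{Doksum} K.~Doksum and A.~Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. \emph{Ann. Statist.}, 23:1443--1473, 1995.

\bibitem{EtoreJourdain} P.~\'Etor\'e and B.~Jourdain. Adaptive optimal allocation in stratified sampling methods. \emph{Methodol. Comput. Appl. Probab.}, 12:335--360, 2010.

\bibitem{Haber} S.~Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.}, 20:361--368, 1966.

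\bibitem{Janon} A.~Janon, T.~Klein, A.~Lagnoux, M.~Nodet and C.~Prieur. Asymptotic normality and efficiency of two Sobol index estimators. \emph{ESAIM Probab. Stat.}, 18:342--364, 2014.

\bibitem{Klein} T.~Klein, A.~Lagnoux, P.~Rochet and T.~M.~N. Nguyen. Asymptotic efficiency for Sobol' and Cram\'er--von Mises indices under two designs of experiments. arXiv:2407.15468, 2024.

\bibitem{LiSL} J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.

\bibitem{Neyman} J.~Neyman. On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.}, 97:558--625, 1934.

\bibitem{OwenZhou} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{J. Amer. Statist. Assoc.}, 95:135--143, 2000.

\bibitem{Robins} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Asymptotic normality of quadratic estimators. arXiv:1512.02280, 2015.

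\bibitem{Rosenblatt} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472, 1952.

\bibitem{Rosenthal} H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem{Rubin} D.~B. Rubin. Using the SIR algorithm to simulate posterior distributions. In \emph{Bayesian Statistics 3}, 395--402. Oxford University Press, 1988.

\bibitem{Sobol} I.~M. Sobol'. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Modeling Comput. Experiment}, 1:407--414, 1993.

\bibitem{Sun} Y.~Sun, D.~W. Apley and J.~Staum. Efficient nested simulation for estimating the variance of a conditional expectation. \emph{Oper. Res.}, 59:998--1007, 2011.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZhangChen} J.~Zhang and X.~Chen. Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling. arXiv:2607.05809, 2026.

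\end{thebibliography}

\end{document}
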